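# Variance reduction with few calls to the variable oracle for finite-sum variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance reduction for finite-sum monotone variational inequalities in Bregman setups uses a sampling distribution $Q_{x,y}$ that changes with the pair of points. Existing methods draw from a new distribution at every iteration, and we ask how many such draws are needed. Consider the entropy setup with $M$ components, $\kappa=\bar L/\varepsilon$ and a budget of $B$ draws. For general $Q_{x,y}$, we prove that the complexity of reaching an $\varepsilon$-gap is
$$\tilde\Theta\big(M+\sqrt M\kappa+M\min\{\kappa,\ \kappa^2/B\}\big).$$
If $Q_{x,y}$ depends only on the direction of $x-y$, the complexity drops to
$$\tilde\Theta\big(M+\sqrt M\kappa+M\min\{\kappa^{2/3},\ \kappa/\sqrt B\}\big).$$
In the second case $\tilde{\mathcal O}(M)$ draws, in place of $\sqrt M\kappa$, retain the optimal complexity up to logarithms, and no draw is needed once $\kappa\ge M^{3/2}$. Our algorithm uses an inertial term with dyadic lags, which keeps all its proximal centers below one vector of polylogarithmic mass. The lower bounds hold for all randomized algorithms.

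## 1 Introduction

Let $K$ be a closed convex subset of the simplex $\Delta^n$, let $g:K\to\mathbb R$ be convex and lower semicontinuous, and let $F=\frac1M\sum_{i=1}^MF_i$ be monotone. We study the finite-sum variational inequality (FSVI): find $x^*\in K$ such that
$$\langle F(x^*),y-x^*\rangle+g(y)-g(x^*)\ge0,\quad\forall y\in K.\tag{1.1}$$

Nemirovski's Mirror-Prox method [11] reaches an $\varepsilon$-gap with $\mathcal O(M/\varepsilon)$ component evaluations. For matrix games, Carmon et al. [5] obtained a faster method by sampling from the difference between the iterate and a reference point. Alacaoglu and Malitsky [1] abstracted this device into an oracle that is *variable Lipschitz in mean*: every pair $x,y$ has its own distribution $Q_{x,y}$. Their method VR-MP needs $\mathcal O(M+\sqrt M/\varepsilon)$ evaluations. Wang and Zhang [13] combined the same oracle with an inertial term in a single-loop method.

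These analyses do not charge for the use of $Q_{x,y}$. Yet the best choice is proportional to $\|F_i(x)-F_i(y)\|_*$, and computing it takes a full pass. Moreover, Assumption (A3) of [13] only says that $Q_{x,y}$ exists, and Algorithm 1 there refers both to $Q_{x_s,w_{s-1}}$ and to uniform sampling. Our first motivation is the resulting question: *how often must $Q_{x,y}$ actually be consulted?*

The inertial term of [13] mixes the last two iterates in the dual space. Our second motivation is to find out what a longer memory can do. We show that the lags $1,2,4,\dots$ with weights $\frac12,\frac14,\frac18,\dots$ confine the trajectory so strongly that old draws remain useful for the whole run.

We next describe other related work. Further variance-reduced Bregman methods appear in [2,12]. Borsos et al. [3] and Zhao et al. [15] learn sampling distributions for minimization. The guarantee of [3] is relative to the best fixed distribution, whose Lipschitz constant can exceed that of a variable one by a factor $\sqrt M$ (Example 2.1). The lower bounds of Han et al. [9] and Zhou [16] concern Euclidean span-type algorithms and involve no sampler. For bilinear games, Karmarkar et al. [10] need only $\tilde{\mathcal O}(\varepsilon^{-2/3})$ full evaluations. Theorem 4.1 with $M=1$ rules this out for the nonlinear class studied here. Table 1 compares the methods.

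**Table 1.** Complexities for $\kappa\ge\sqrt M$, up to logarithmic factors.

| Ref | Sampler | Evaluations | Draws |
|---|---|---|---|
| Mirror-Prox [11] | not used | $M\kappa$ | $0$ |
| VR-MP [1] | variable | $\sqrt M\kappa$ | $\sqrt M\kappa$ |
| This paper | directional | $\sqrt M\kappa$ | $M$ |
| This paper | directional, not accessed | $\sqrt M\kappa+M\kappa^{2/3}$ | $0$ |

This paper determines the whole trade-off between draws and evaluations for both kinds of sampler (Corollary 4.1). For general samplers, the first two rows of Table 1 are optimal up to logarithms. In particular, the mere existence of $Q_{x,y}$ gives no polynomial gain over Mirror-Prox. For directional samplers, we improve on these rows by polynomial factors.

Section 2 fixes the model. Section 3 presents the algorithm and its analysis, Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Preliminaries

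We write $\|\cdot\|=\|\cdot\|_1$, $\|\cdot\|_*=\|\cdot\|_\infty$ and $D(x,y)=\sum_jx_j\log(x_j/y_j)$. The Hellinger distance is $H(x,y)=\|\sqrt x-\sqrt y\|_2$. On $\Delta^n$ we have the standard inequalities
$$\tfrac12\|x-y\|^2\le D(x,y),\qquad H(x,y)^2\le D(x,y),\qquad\|x-y\|\le2H(x,y).\tag{2.1}$$
For nonnegative numbers,
$$(x_j-y_j)^2\le4\max\{x_j,y_j\}(\sqrt{x_j}-\sqrt{y_j})^2.\tag{2.2}$$

We are given $x_0\in K$ with positive coordinates and a number $\Theta\ge\max\{\log3,\ \max_{u\in K}D(u,x_0)\}$. If $x_0$ is uniform and $n\ge3$, one may take $\Theta=\log n$. Accuracy is measured by
$$\mathrm{Gap}(x)=\max_{u\in K}\{\langle F(u),x-u\rangle+g(x)-g(u)\}\ge0.$$
The components are defined on a box $X=\prod_j[0,r_j]$ containing $K$. We put $G_i(x,y)=(F_i(x)-F_i(y))/M$ and $0/0=0$.

**Lemma 2.1.** *Let $C\subset K$ be closed and convex and contain a positive point. Let $\phi:C\to\mathbb R$ be convex and lower semicontinuous. Let $\psi=\phi+\sum_r\gamma_rD(\cdot,z_r)$, with finitely many positive $z_r\in K$ and $\gamma_r>0$. Then the minimizer $z^+$ of $\psi$ over $C$ is positive, and*
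$$\psi(u)\ge\psi(z^+)+\Big(\sum_r\gamma_r\Big)D(u,z^+),\quad\forall u\in C.$$

This is the usual three-point inequality, see [1, Lemma 3.2]. Positivity holds because $t\log t$ has slope $-\infty$ at $0$.

**Definition 2.1** ([1,13], written for finite sums). A *variable sampler with constant $\bar L$* is a family of distributions $Q_{x,y}$ on $\{1,\dots,M\}$ such that
$$\sum_i\frac{\|G_i(x,y)\|_*^2}{Q_{x,y}(i)}\le\bar L^2\|x-y\|^2,\quad\forall x,y\in X.\tag{2.3}$$

By the Cauchy–Schwarz inequality, $F$ is then $\bar L$-Lipschitz.

**Definition 2.2.** The sampler is *directional* if there are distributions $Q^1,\dots,Q^n$ with $Q_{x,y}=Q^j$ whenever $x-y$ is a nonzero multiple of $e_j$.

This includes every sampler that depends only on the line spanned by $x-y$.

**Example 2.1.** Suppose that $\|F_i(x)-F_i(y)\|_*\le\sum_jL_{ij}|x_j-y_j|$ and $\frac1M\sum_iL_{ij}\le\bar L$ for every $j$. Then $Q_{x,y}(i)\propto\sum_jL_{ij}|x_j-y_j|$ is directional with constant $\bar L$. This covers matrix games and nonlinear operators with sparse interactions.

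A fixed distribution can be much worse. Take $n=M$ and $F_i(x)=Mx_ia_i$ with $\|a_i\|_*=1$. Then $\bar L=1$. A fixed distribution gives some index probability at most $1/M$, so its constant is at least $\sqrt M$.

**Definition 2.3.** An algorithm knows $K,X,g,M,\bar L,\Theta,x_0$ and $\varepsilon$, and makes two kinds of calls at points of $X$.

- An *evaluation* at $(i,x)$ returns $F_i(x)$.
- A *draw* at $(x,y)$ returns an independent $\xi\sim Q_{x,y}$ and the number $Q_{x,y}(\xi)$.

Let $N_{\rm var}(B)$ be the least $N$ such that some randomized algorithm, using at most $N$ calls of which at most $B$ are draws, finds $x\in K$ with $\mathrm{Gap}(x)\le\varepsilon$ with probability at least $1/2$. The guarantee must hold for every monotone instance with the given $M,\bar L,\Theta$, in every dimension. Define $N_{\rm dir}(B)$ in the same way for directional samplers.

Throughout, $\kappa=\bar L/\varepsilon\ge1$. A tilde hides powers of $\Theta$ and of $\log(2M\kappa)$.

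## 3 Algorithm and convergence analysis

Let $c_0$ be a sufficiently large absolute constant, and put
$$m=\lceil c_0\log(2M\kappa\Theta)\rceil,\qquad\Lambda=m\sqrt\Theta.$$

**Algorithm 1.**

*Parameters:* a positive integer $T<2^m$ and one of the estimators below. Put $\delta^2=8m\Theta/T$ and $\tau=\delta^2/\varepsilon$.

*Initialization:* $t=1$, and $y_s=x_0$ for all $s\le0$.

Repeat the following *trial* at most $T$ times.

1. Compute the center and the trust region
$$w=w_t=\arg\min_{x\in K}\sum_{l\ge0}2^{-l-1}D(x,y_{t-2^l}),\qquad C=\{x\in K:D(x,w)\le\delta^2\}.$$
Set $z=w$.

2. Repeat the following *pass* $m$ times. Compute $F(z)$ and set $z_0=z$. For $s=0,\dots,4M-1$, form a new estimate $\zeta_s$ of $F(z_s)-F(z)$ and set
$$z_{s+1}=\arg\min_{x\in C}\{\tau g(x)+\tau\langle F(z)+\zeta_s,x\rangle+D(x,w)+MD(x,z_s)\}.$$
Replace $z$ by a point $z^+$ chosen uniformly from $z_1,\dots,z_{4M}$.

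3. Compute $y=\Pi(z):=\arg\min_{x\in C}\{\tau g(x)+\tau\langle F(z),x\rangle+D(x,w)\}$. Let $\nu\ge0$ be a Lagrange multiplier of the constraint $D(x,w)\le\delta^2$.

4. If $\|F(y)-F(z)\|_*>\varepsilon/4$, reject the trial. Otherwise set $y_t=y$ and $\tau_t=\tau/(1+\nu)$. If now $\sum_{s=1}^t\tau_s\ge\tau T/4$, return $\sum_s\tau_sy_s/\sum_s\tau_s$. If not, increase $t$ by one.

The multiplier exists because $w$ is a Slater point. There are at most $P=mT$ passes, and
$$P\delta^2=8\Lambda^2,\qquad\tau\bar L=8\Lambda^2\kappa/P.\tag{3.1}$$

Let $Z_\rho(x,y)$ be $0$ with probability $1-\rho$. With probability $\rho$, let it be $G_\xi(x,y)/(\rho Q_{x,y}(\xi))$, where $\xi$ is a draw at $(x,y)$. This is an unbiased estimate of $F(x)-F(y)$, with second moment at most $\bar L^2\|x-y\|^2/\rho$.

We use three estimators $\zeta$ of $F(x)-F(z)$. The first two have a parameter $b$ with $1\le b\le\min\{M,\kappa^2\}$.

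**(E1) Fresh draws.** Take $\zeta=Z_{b/M}(x,z)$.

**(E2) Recycled draws.** Let $\sigma$ be the coordinatewise maximum of the centers so far, initially $0$. Whenever $\sigma_j$ grows by an amount $d$, make a Poisson$(bd)$ number of draws from $Q^j$. Let $v_i$ be $m$ plus the number of these draws that have returned $i$.

Put $x'_j=x_j$ if $\max\{x_j,z_j\}\le4w_j$, and $x'_j=z_j$ otherwise. Thus $x'\in X$. Pick $i$ with probability $v_i/\|v\|$ and take
$$\zeta=\frac{\|v\|}{v_i}G_i(x',z)+Z_\rho(x,x'),\qquad\rho=\min\{1,b\delta^2/M\}.$$

**(E3) No draws.** Start the run with $v=0$, and put $a_i(x)=\|G_i(x,z)\|_*/H(x,z)$. If $v=0$, take $\zeta=0$. Otherwise pick $i$ with probability $v_i/\|v\|$ and take
$$\zeta=\frac{\|v\|}{\max\{v_i,a_i(x)\}}G_i(x,z).$$
At the end of each pass, replace every $v_i$ by $(v_i^2+a_i(z^+)^2)^{1/2}$.

With each estimator, a pass costs $\mathcal O(M)$ evaluations.

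**Remark 3.1.** Step 1 extends the inertial term of [13]. The idea of regularizing toward earlier iterates on dyadic time scales comes from the work [10] on matrix games. A proximal outer loop with a variance-reduced inner loop is used in [5], local norms in [6], and ball constraints in [4]. The square-root weights in (E3) are those of [3], and clipping at a running statistic appears in [7]. Estimator (E1) recovers, up to logarithms, what VR-MP [1] gives with shortened epochs.

Our assumptions are as follows.

**Assumption (A1).** $F$ is monotone on $K$.

**Assumption (A2).** The sampler is variable with constant $\bar L$.

**Assumption (A3).** The sampler is directional.

We first show that one distribution serves all points lying below a given vector.

**Lemma 3.1.** *Assume (A2) and (A3). Let $\sigma\in\mathbb R^n$ be positive and put $q=\sum_j\sigma_jQ^j$. Then $\|q\|=\|\sigma\|$ and*
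$$\sum_i\frac{\|G_i(x,y)\|_*^2}{q_i}\le\bar L^2\sum_j\frac{(x_j-y_j)^2}{\sigma_j},\quad\forall x,y\in X.$$

*Proof.* Move from $y$ to $x$ one coordinate at a time. This path stays in $X$ and gives $G_i(x,y)=\sum_jG_{ij}$, where $\sum_i\|G_{ij}\|_*^2/Q^j(i)\le\bar L^2(x_j-y_j)^2$. By the Cauchy–Schwarz inequality,
$$\frac{\|G_i(x,y)\|_*^2}{q_i}\le\sum_j\frac{\|G_{ij}\|_*^2}{\sigma_jQ^j(i)}.$$
Summing over $i$ finishes the proof. ∎

A vector dominating the whole simplex has mass at least $n$. The next lemma shows that polylogarithmic mass is enough to dominate all the centers.

**Lemma 3.2.** *Under (A1), the following hold on every run.*

*(i) A returned point has gap at most $\varepsilon$.*

*(ii) If no point is returned, more than $T/2$ trials are rejected.*

*(iii) The coordinatewise maximum $\sigma$ of all centers satisfies $\|\sigma\|\le16\Lambda^2$.*

*Proof.* An accepted $y_t$ minimizes $\tau_t(g+\langle F(z),\cdot\rangle)+D(\cdot,w_t)$ over $K$. Lemma 2.1, the acceptance test and $\|y_t-u\|\le2$ give
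$$\tau_t[\langle F(y_t),y_t-u\rangle+g(y_t)-g(u)]\le D(u,w_t)-D(u,y_t)-D(y_t,w_t)+\tfrac12\tau_t\varepsilon.$$
If the algorithm has not returned and the current center is $w_r$, we put $y_r=w_r$ and $\tau_r=0$ within this proof. The inequality then holds for $t=r$ as well. If it has returned, let $r$ be the last index. In both cases $r\le2^m$.

Define
$$E_t=D(y_t,w_t)+\sum_{l\ge0}2^{-l-1}D(w_t,y_{t-2^l}).$$
By Lemma 2.1 applied to $w_t$, the right-hand side above is at most
$$\sum_l2^{-l-1}[D(u,y_{t-2^l})-D(u,y_t)]-E_t+\tfrac12\tau_t\varepsilon.$$
For each $l$, the brackets sum over $t\le r$ to at most $\min\{2^l,2^m\}\Theta$. Their weighted total is at most $(m/2+1)\Theta\le m\Theta$.

Let $S=\sum_t\tau_t$, and let $\bar y$ be the weighted average of the $y_t$, or $x_0$ if $S=0$. Monotonicity of $F$ and convexity of $g$ yield
$$S\,\mathrm{Gap}(\bar y)+\sum_{t=1}^rE_t\le m\Theta+\tfrac12S\varepsilon.$$
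Since $\tau T/4=2m\Theta/\varepsilon$, this proves (i). As long as no point has been returned, it also gives
$$\sum_{t=1}^rE_t\le2m\Theta.\tag{3.2}$$

In that case fewer than $T/4$ accepted trials have $\tau_t=\tau$. The others have $\nu>0$, hence $D(y_t,w_t)=\delta^2$, so by (3.2) there are at most $T/4$ of them. This proves (ii).

For (iii) we use (3.2) at the moment the last center is formed, together with a chaining argument of Rademacher–Menshov type. Fix a coordinate $j$ and put
$$c_s=\sqrt{y_{s,j}}-\sqrt{x_{0,j}},\qquad\Sigma_l=\sum_{s=1}^r(c_s-c_{s-2^l})^2.$$
Note that $c_s=0$ for $s\le0$. For $t\le r$, let $A_l=2^{-l}\sum_{0\le s<2^l}c_{t-s}$. Then $A_0=c_t$, and
$$(A_l-A_{l+1})^2=\Big(2^{-l-1}\sum_{0\le s<2^l}(c_{t-s}-c_{t-s-2^l})\Big)^2\le2^{-l-2}\Sigma_l,$$
$$A_m^2\le2^{-m}\sum_{s=1}^rc_s^2=\sum_{l\ge m}2^{-l-1}\Sigma_l.$$
Hence $\max_tc_t^2\le(m+1)\sum_l2^{-l-1}\Sigma_l$.

The triangle inequality and (2.1) give $\sum_l2^{-l-1}H(y_s,y_{s-2^l})^2\le2E_s$. Summing over $j$, we obtain
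$$\sum_j\max_t(\sqrt{y_{t,j}}-\sqrt{x_{0,j}})^2\le4m(m+1)\Theta\le6\Lambda^2.$$
Also $\sum_tH(w_t,y_t)^2\le2m\Theta\le\Lambda^2$. Therefore $\|\sqrt\sigma\|_2\le1+\sqrt6\Lambda+\Lambda\le4\Lambda$. ∎

We next bound the probability of a rejection. The estimator may be biased, and may be poor at some inner iterates.

**Lemma 3.3.** *Assume (A1), (A2) and $\tau\bar L\le M/6$. Suppose that in each pass of a trial the estimator satisfies, for all $x\in C$,*
$$\|\mathbb E\zeta-(F(x)-F(z))\|_*\le\beta(x)H(x,z),\qquad\mathbb E\|\zeta\|_*^2\le V(x)H(x,z)^2,$$
*where $\beta,V\ge0$ are finite functions fixed at the start of that pass. Put $e=\tau\beta+\tau^2V/M$. Then, conditionally on the past,*
$$\Pr(\text{rejection})\le\frac1{32}+\frac{70}m\,\mathbb E\sum_{\text{passes of the trial}}e(z^+).$$

*Proof.* By strong convexity, $\Pi:C\to C$ is $\tau\bar L$-Lipschitz. Brouwer's theorem gives a fixed point $\hat w$.

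Consider one pass, and generate $\zeta_{4M}$ for the analysis only. Put $D_s=D(\hat w,z_s)$ and
$$\Phi_s=MD_s-\tau\langle\zeta_s,z_s-\hat w\rangle+\frac{\tau^2}{2M}\|\zeta_s\|_*^2,\qquad\Psi_s=\Phi_s+MD_0+\sum_{r=1}^sD_r.$$
Young's inequality gives $\Phi_s\ge0$. Since $\zeta_0=0$, we have $\Psi_0=2MD_0$.

Apply Lemma 2.1 to $z_s$ with $u=\hat w$ and to $\hat w$ with $u=z_s$. Adding the two inequalities gives
$$(M+1)D_s\le MD_{s-1}-MD(z_s,z_{s-1})+\tau\langle F(\hat w)-F(z)-\zeta_{s-1},z_s-\hat w\rangle.$$
By (A1) and Young's inequality,
$$(M+1)D_s\le\Phi_{s-1}+\tau\langle F(z_s)-F(z),z_s-\hat w\rangle.\tag{3.3}$$

By (2.1), both $\|z_s-z\|\,\|z_s-\hat w\|$ and $H(z_s,z)\|z_s-\hat w\|$ are at most $3D_s+D_0$. Also $H(z_s,z)^2\le2(D_s+D_0)$. Thus (3.3) and $\tau\bar L\le M/6$ give $D_s\le2\Phi_{s-1}/M+D_0/3$, and so
$$D_s+D_0\le2\Psi_{s-1}/M.$$

Inequality (3.3) also gives
$$\Psi_s-\Psi_{s-1}\le\tau\langle F(z_s)-F(z)-\zeta_s,z_s-\hat w\rangle+\frac{\tau^2}{2M}\|\zeta_s\|_*^2.$$
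Let $\mathbb E_s$ denote expectation over $\zeta_s$. Then
$$\mathbb E_s\Psi_s\le\Psi_{s-1}+3e(z_s)(D_s+D_0)\le\Big(1+\frac{6e(z_s)}M\Big)\Psi_{s-1}.$$
Hence $\Psi_s\exp(-\frac6M\sum_{r=1}^se(z_r))$ is a supermartingale.

Let $\bar e$ be the average of $e(z_1),\dots,e(z_{4M})$, so that $\mathbb E\bar e=\mathbb Ee(z^+)$. Since $\Psi_{4M}\ge\sum_{s\ge1}D_s$, we get
$$\mathbb E\big[D(\hat w,z^+)\exp(-24\bar e)\big]\le\tfrac12D(\hat w,z).$$
Let $\mathcal E$ be the sum of the $m$ values $\bar e$. The final point $z$ of the trial then satisfies $\mathbb E[D(\hat w,z)\exp(-24\mathcal E)]\le2^{-m}\delta^2$.

Because $\|y-z\|\le(1+\tau\bar L)\|z-\hat w\|$, a rejection implies $D(\hat w,z)>1/(32\kappa^2(1+\tau\bar L)^2)$. If $\mathcal E\le m/70$, then $\exp(24\mathcal E)\le2^{m/2}$. Two applications of Markov's inequality give
$$\Pr(\text{rejection})\le\frac{70}m\mathbb E\mathcal E+32\cdot2^{-m/2}\delta^2\kappa^2(1+\tau\bar L)^2.$$
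As $\delta^2=\tau\bar L/\kappa$, the last term is at most $8\cdot2^{-m/2}\kappa M^3\le1/32$. ∎

**Theorem 3.1.** *Assume (A1) and (A2), and for (E2) and (E3) also (A3). Take $T=\lceil c_1P_*/m\rceil$, where $c_1$ is a large absolute constant and $P_*$ is given below. Then Algorithm 1 makes $\mathcal O(MP_*)$ evaluations and, with probability at least $3/4$, returns a point with gap at most $\varepsilon$.*

| Estimator | $P_*$ | Expected number of draws |
|---|---|---|
| (E1) | $\Lambda^2\kappa/\sqrt b$ | $\mathcal O(\Lambda^2\kappa\sqrt b)$ |
| (E2) | $\Lambda^3\kappa/\sqrt b$ | $\mathcal O(\Lambda^2b)$ |
| (E3) | $\Lambda^2\kappa^{2/3}+\Lambda^3\kappa/\sqrt M$ | $0$ |

*Proof.* We fix $c_1$ first, and then $c_0$ so large that $T<2^m$. In all cases $P_*\ge m$, so $c_1P_*\le P\le(c_1+1)P_*$. By (3.1), $\tau\bar L\le8\sqrt M/c_1\le M/6$.

Suppose that the sum of $e(z^+)$ over all passes is always at most $P/2240$. Lemma 3.3 then bounds the expected number of rejections by $T/16$. By Lemma 3.2 and Markov's inequality, the failure probability is at most $1/8$. We now check this bound for each estimator.

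*(E1).* Here $\beta=0$ and $V=4\bar L^2M/b$. Thus $e=4(\tau\bar L)^2/b=\mathcal O(c_1^{-2})$. The expected number of draws is at most $4Pb$.

*(E2).* Put $q=\sum_j\sigma_jQ^j$. At each new center, the increment of $v_i$ is conditionally Poisson, with mean $b$ times the increment of $q_i$. A Poisson variable $Y$ satisfies $\mathbb E\exp(-Y)\le\exp(-\mathbb EY/2)$. So $\exp(bq_i/2-v_i)$ is a supermartingale starting at $\exp(-m)$.

By Lemma 3.2(iii), the expected number of Poisson draws is at most $16b\Lambda^2$. The maximal inequality for nonnegative supermartingales and Markov's inequality now show that, except with probability $M\exp(-m)+1/32\le1/16$, every trial starts with
$$v_i\ge bq_i/2\ \text{ for all }i,\qquad\|v\|\le Mm+512b\Lambda^2\le513M\Lambda^2.\tag{3.4}$$

Consider a trial satisfying (3.4). The estimator is unbiased. By Lemma 3.1, (2.2) and $w\le\sigma$, its first part has second moment at most
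$$\frac{2\|v\|}b\sum_i\frac{\|G_i(x',z)\|_*^2}{q_i}\le\frac{32\|v\|}b\bar L^2H(x,z)^2.$$

Let $J=\{j:\mu_j>4w_j\}$, where $\mu_j=\max\{x_j,z_j\}$. For $j\in J$ we have $\mu_j\le4(\sqrt{\mu_j}-\sqrt{w_j})^2$. Since $x,z\in C$, it follows that $\sum_{j\in J}\mu_j\le8\min\{\delta^2,1\}$. By (2.2) and the Cauchy–Schwarz inequality,
$$\|x-x'\|^2\le32\min\{\delta^2,1\}H(x,z)^2.$$
So the second part has second moment at most $32\bar L^2(M/b)H(x,z)^2$.

Altogether $e=\mathcal O((\tau\bar L\Lambda)^2/b)=\mathcal O(c_1^{-2})$. Counting rejections only among the trials that satisfy (3.4), we bound the failure probability by $1/8+1/16$. The terms $Z_\rho$ use at most $4MP\rho\le32b\Lambda^2$ draws in expectation.

*(E3).* Directly from the definition, we may take
$$\beta=\sum_i(a_i-v_i)_+,\qquad V=\|v\|\sum_i\frac{\min\{a_i,v_i\}^2}{v_i}.$$
For numbers $a,v\ge0$ and $d=\sqrt{v^2+a^2}-v$, we have $(a-v)_+\le d$ and $\min\{a,v\}^2/v\le\frac52d$. If $v^{\rm end}$ is the final weight vector, telescoping gives
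$$\sum\beta(z^+)\le\|v^{\rm end}\|,\qquad\sum V(z^+)\le\tfrac52\|v^{\rm end}\|^2.$$

Let $\sigma'$ be the coordinatewise maximum of all centers and all points $z^+$. Each $z^+$ lies within Hellinger distance $\delta$ of its center. Hence Lemma 3.2(iii) and (3.1) give
$$\|\sqrt{\sigma'}\|_2\le4\Lambda+\sqrt P\delta\le7\Lambda.$$
With $q'=\sum_j\sigma'_jQ^j$, Lemma 3.1 and (2.2) give $\sum_ia_i(z^+)^2/q'_i\le4\bar L^2$ in every pass. Therefore
$$\|v^{\rm end}\|^2\le\|q'\|\sum_i\frac{(v_i^{\rm end})^2}{q'_i}\le196\Lambda^2\bar L^2P.$$
Using (3.1), we conclude that on every run
$$\frac1P\sum e(z^+)\le\frac{14\tau\bar L\Lambda}{\sqrt P}+\frac{490(\tau\bar L\Lambda)^2}M=\mathcal O(c_1^{-3/2}).\qquad∎$$

## 4 Lower complexity bounds

We start from the classical chain built on a maximum of linear forms, and hide it with random vectors as in [14]. Smoothing such a chain as in [8] loses a factor of its length. We avoid this loss by breaking ties with a monotone operator that is not a gradient.

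**Lemma 4.1.** *Let $k=2^a$, $\eta=(2k)^{-4}$, $\ell=1+\log(1+1/\eta)$ and $R=3\ell^5$. There is a map $p:\mathbb R^k\to\Delta^k$ with the following properties.*

*(i) It is monotone, and $\|p(c)-p(c')\|_1\le2\ell\|c-c'\|_\infty$.*

*(ii) If $|c_s|\le1/(5k)$ for all $s\ge t$, then $p_s(c)=0$ for all $s>t$.*

*(iii) If $c_k>c_t+R$ for all $t<k$, then $p(c)=e_k$.*

*Proof.* The case $k=1$ is trivial, so let $k\ge2$. For each $l=0,\dots,a-1$, cut $\{1,\dots,k\}$ into consecutive blocks of length $2^l$. Let $d(t,s)$ be the number of levels at which $t$ and $s$ lie in different blocks. Write $p_{>t}=\sum_{s>t}p_s$, and define on $\Delta^k$
$$A_t(p)=\frac tk+(p_{>t}+k\eta)\log\frac{p_t+\eta}{1+\eta}-2\ell^4\sum_{s>t}d(t,s)p_s.$$

Let $\sum_th_t=0$, and write $h(I)=\sum_{t\in I}h_t$. At each level, $-2\sum_{I<I'}h(I)h(I')=\sum_Ih(I)^2$. Hence, with $I$ ranging over the blocks of all levels,
$$\langle A'(p)h,h\rangle=\sum_t\frac{p_{>t}+k\eta}{p_t+\eta}h_t^2+\sum_th_th_{>t}\log\frac{p_t+\eta}{1+\eta}+\ell^4\sum_Ih(I)^2.$$

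Put $\bar h=\max_t|h_{>t}|$. Every proper tail is a disjoint union of at most $a\le\ell$ blocks, so $\bar h^2\le\ell\sum_Ih(I)^2$. Singletons are blocks too. The last term above is therefore at least $\sum_th_t^2+\ell^3\bar h^2/2$. Moreover,
$$\sum_t\frac{p_t+\eta}{p_t+p_{>t}+k\eta}\le1+\log\frac{1+k\eta}{k\eta}\le\ell.$$
The Cauchy–Schwarz and Young inequalities now give
$$\langle A'(p)h,h\rangle\ge\frac{\|h\|_1^2}\ell-\ell\|h\|_1\bar h+\frac{\ell^3}2\bar h^2\ge\frac{\|h\|_1^2}{2\ell}.$$

Let $p(c)$ be the unique solution of the variational inequality on $\Delta^k$ with operator $A-c$. Then
$$\langle c-c',p(c)-p(c')\rangle\ge\frac{\|p(c)-p(c')\|_1^2}{2\ell},$$
which proves (i).

The vector $p=p(c)$ is supported on the maximizers of $c_t-A_t(p)$. In the situation of (ii), suppose that its last nonzero coordinate is $s>t$. Then $A_s(p)\ge s/k-k\eta\ell$ and $A_t(p)\le t/k$. Since $\ell\le8k^2$, this gives $c_s-c_t\ge1/(2k)$, a contradiction.

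Finally, $-2\ell-2\ell^5\le A_t\le1$, which proves (iii). ∎

Let $c_2$ be a large absolute constant, and put $\kappa'=\kappa/(c_2\log^7(2M\kappa))$.

**Lemma 4.2.** *Let $k\le\kappa$ be a power of two and $\rho=\min\{\frac12,\frac k{16B}\}$. Then $N_{\rm var}(B)\ge kM/16$ in case (V), and $N_{\rm dir}(B)\ge kM/16$ in cases (D) and (U):*

- *(V) $k\le\kappa'\sqrt\rho$;*
- *(D) $k^{3/2}\le\kappa'\sqrt\rho$ and $B\le M/64$;*
- *(U) $k\sqrt M\le\kappa'$, or $k=1$.*

*Proof.* Consider an algorithm as in Definition 2.3. We may assume $N\le kM$.

*The instance.* Take $n=\lceil c_3(M\kappa)^6\rceil$ with a large absolute constant $c_3$. Let $X=[0,3/n]^n$, $K=X\cap\Delta^n$ and $g=0$, and let $x_0$ be uniform. Then $D(\cdot,x_0)\le\log3$ on $K$.

Let $U$ be a $k\times n$ standard Gaussian matrix with rows $u_t$. Independently, let $i_1,\dots,i_k$ be independent uniform indices in $\{1,\dots,M\}$. Put
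$$\theta=R(3,\dots,3,1)\in\mathbb R^k,\qquad\Gamma=\sqrt{\pi/2}\,\|\theta\|_2\le4R\sqrt k,\qquad\lambda=4\varepsilon\Gamma/R,$$
$$p^x=p(-\Gamma Ux),\qquad F_i(x)=-\lambda M\sum_{t:\,i_t=i}p^x_tu_t.$$
Then $F(x)=-\lambda U^\top p^x$ is monotone by Lemma 4.1(i).

*The samplers.* In case (U), $Q_{x,y}$ is uniform. In the other cases,
$$Q_{x,y}(i)=\frac{1-\rho}M+\rho\sum_{t:\,i_t=i}\omega_t.$$
In case (D), $\omega_t=1/k$. In case (V), $\omega_t=|p^x_t-p^y_t|/\|p^x-p^y\|_1$, with $\omega=e_1$ if $p^x=p^y$. The samplers (D) and (U) are constant, hence directional.

With probability at least $0.99$, all entries of $U$ are bounded in absolute value by $\mu=\sqrt{2\log(200kn)}$. Then
$$\|G_i(x,y)\|_*\le\lambda\mu\sum_{t:\,i_t=i}|p_t^x-p_t^y|,\qquad\lambda\mu\|p^x-p^y\|_1\le L_0\|x-y\|,$$
where, for $c_2$ large enough,
$$L_0=2\ell\lambda\Gamma\mu^2\le128\,\ell R\mu^2k\varepsilon\le k\bar L/\kappa'.$$
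So (2.3) holds with constant $L_0/\sqrt\rho$ in case (V), $L_0\sqrt{k/\rho}$ in case (D), and $L_0\sqrt M$ in case (U). For $k=1$ it holds with constant $0$. By the hypotheses, the instance is admissible.

*The gap.* Let $J$ be the set of columns of $U$ having positive inner product with $\theta$, and let $\bar u$ be uniform on $J$. By Chebyshev's inequality, $|J|\ge n/3$ except with probability $9/n$. In that case $\bar u\in K$.

Given $J$, its columns are independent, with mean $\theta/\Gamma$ and covariance at most the identity. Thus $\|\Gamma U\bar u-\theta\|_\infty\le1$, except with a further probability $3k\Gamma^2/n$. Then $p^{\bar u}=e_k$ by Lemma 4.1(iii). Every $x\in K$ with $\Gamma|\langle u_k,x\rangle|\le1$ now satisfies
$$\mathrm{Gap}(x)\ge\lambda\langle u_k,\bar u-x\rangle\ge\lambda(R-2)/\Gamma\ge2\varepsilon.\tag{4.1}$$

*An enlarged transcript.* Call $t$ *found* once $i_t$ has been disclosed. The *frontier* is the first $t$ that is not found. The rows $u_s$ before the frontier are disclosed at all times. A *test* of an index $i$ against $t$ discloses whether $i_t=i$.

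For every point $x$ that is queried or output, we disclose $Ux$. In addition, we do the following.

- At an evaluation $(i,x)$, we test $i$ against the frontier.
- At a draw in case (V), we toss the coin of probability $\rho$ that selects the nonuniform part of $Q_{x,y}$. On success we declare the frontier found. Otherwise we test the uniform index $\xi$ against the frontier.
- At a draw in case (D), we toss the same coin. On success we pick $t$ uniformly, declare it found and put $\xi=i_t$. Otherwise $\xi$ is uniform. We then test $\xi$ against every $t$ that is not found.

A draw in case (U) discloses only a uniform index.

A *violation* occurs if a submitted point has $\Gamma|\langle u_s,x\rangle|>1/(5k)$ for an undisclosed row $u_s$. We stop the transcript at a violation, or when every $t$ is found. Until then, Lemma 4.1(ii) shows that $p^x$ vanishes beyond the frontier. So all true oracle answers can be generated from the transcript.

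*Violations are rare.* Orthonormalize the at most $2N+1$ submitted points in order. The transcript depends on an undisclosed row only through its inner products with earlier points. Hence its inner product with each new basis vector is conditionally standard Gaussian.

Since $\|x\|_2^2\le9/n$ on $X$, the expected maximum of $\langle u_s,x\rangle^2$ before $u_s$ is disclosed is at most $9(2N+1)/n$. A violation therefore has probability at most $225k^3\Gamma^2(2N+1)/n$.

For large $c_3$, all exceptional events so far have total probability at most $1/8$. Outside them, (4.1) shows that the algorithm can succeed only if $u_k$ is disclosed, that is, only if every $t$ is found. So every $t$ is found with probability at least $3/8$.

*Counting.* Given the transcript, the undisclosed $i_t$ are independent, and each is uniform on the indices not yet tested against it. Let $W$ be an upper bound on the number of tests.

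A test against a $t$ with fewer than $M/2$ earlier tests succeeds with probability at most $2/M$. At most $2W/M$ values of $t$ receive $M/2$ or more tests. The expected number of found $t$ is therefore at most $4W/M+\rho B$.

We may take $W=N$ in cases (V) and (U), and $W=N+kB$ in case (D). Recall that $\rho B\le k/16$, and that $B\le M/64$ in case (D). Markov's inequality gives
$$\frac38\le\frac{4N}{kM}+\frac1{16}+\frac1{16}.$$
Hence $N\ge kM/16$. ∎

**Theorem 4.1.** *For all $M\ge1$, $\kappa\ge1$ and $B\ge0$,*
$$N_{\rm var}(B)=\Omega\big(M+\sqrt M\kappa'+M\min\{\kappa',\ \kappa'^2/B\}\big),$$
$$N_{\rm dir}(B)=\Omega\big(M+\sqrt M\kappa'+M\min\{\kappa'^{2/3},\ \kappa'/\sqrt B\}\big).$$

*Proof.* Case (U) gives the first two terms for $N_{\rm dir}$, and $N_{\rm var}\ge N_{\rm dir}$.

Case (V) allows every power of two $k\le\min\{\kappa'/\sqrt2,\ \kappa'^2/(16B)\}$. If $B\le M/64$, case (D) allows every power of two $k\le\min\{(\kappa'^2/2)^{1/3},\ \kappa'/(4\sqrt B)\}$. Take the largest one. If there is none, the corresponding third term is $\mathcal O(M)$.

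If $B>M/64$, the third term for $N_{\rm dir}$ is at most $8\sqrt M\kappa'$. ∎

**Corollary 4.1.** *For all $M\ge1$, $\kappa\ge1$ and $B\ge0$,*
$$N_{\rm var}(B)=\tilde\Theta\big(M+\sqrt M\kappa+M\min\{\kappa,\ \kappa^2/B\}\big),$$
$$N_{\rm dir}(B)=\tilde\Theta\big(M+\sqrt M\kappa+M\min\{\kappa^{2/3},\ \kappa/\sqrt B\}\big).$$

*Proof.* Only the upper bounds remain. Abort Algorithm 1 if its draws would exceed four times the bound on their expectation. The success probability stays at least $1/2$. Let $c$ be a large absolute constant.

For general samplers with $B\ge c\Lambda^2\kappa$, use (E1) with $b=\min\{M,\kappa^2,(B/(c\Lambda^2\kappa))^2\}$. For smaller $B$, use Mirror-Prox, which needs $\mathcal O(M\kappa\Theta)$ evaluations [11].

For directional samplers with $B\ge c\Lambda^2\kappa^{2/3}$, use (E2) with $b=\min\{M,\kappa^2,B/(c\Lambda^2)\}$. For smaller $B$, use (E3). ∎

**Remark 4.1.** Suppose that one draw costs as much as $\gamma\in[1,M]$ evaluations. Minimizing $\gamma B+N(B)$ over $B$ gives the optimal total cost. For general samplers it is $\tilde\Theta(M+\kappa\sqrt{\gamma M})$. For directional samplers it is
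$$\tilde\Theta\big(M+\sqrt M\kappa+\gamma^{1/3}(M\kappa)^{2/3}\big).$$
In the second case the price of a draw no longer multiplies the leading term $1/\varepsilon$.

## 5 Conclusions

We have determined, up to logarithmic factors, how the complexity of FSVI (1.1) in the entropy setup depends on access to the variable oracle.

(i) For a general sampler and $\kappa\ge\sqrt M$, the complexity $\sqrt M\kappa$ requires $\tilde\Omega(\sqrt M\kappa)$ draws. Without draws, $\tilde\Omega(M\kappa)$ evaluations are necessary.

(ii) For a directional sampler, $\tilde{\mathcal O}(M)$ draws suffice, and without draws the complexity is $\tilde\Theta(\sqrt M\kappa+M\kappa^{2/3})$. Both results hold even when no fixed distribution is good on all of $K$. They rest on the dyadic inertial term through Lemma 3.2(iii).

(iii) Our results count oracle calls only, and Algorithm 1 has nested loops. The hard instances live on a capped simplex, with queries in the surrounding box, and their components are nonlinear and not individually monotone. We do not claim matching lower bounds for affine components, or for $K=\Delta^n$ itself.

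## References

1. A. Alacaoglu, Y. Malitsky. Stochastic variance reduction for variational inequality methods. COLT 2022; arXiv:2102.08352.
2. Z. Alizadeh, E. Yazdandoost Hamedani, A. Jalilzadeh. Variance-reduction for variational inequality problems with Bregman distance function. arXiv:2405.10735.
3. Z. Borsos, A. Krause, K. Y. Levy. Online variance reduction for stochastic optimization. COLT 2018; arXiv:1802.04715.
4. Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian. Acceleration with a ball optimization oracle. NeurIPS 2020.
5. Y. Carmon, Y. Jin, A. Sidford, K. Tian. Variance reduction for matrix games. NeurIPS 2019.
6. Y. Carmon, Y. Jin, A. Sidford, K. Tian. Coordinate methods for matrix games. FOCS 2020.
7. A. Cutkosky. Artificial constraints and hints for unbounded online learning. COLT 2019.
8. C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. J. Complexity 31 (2015).
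9. Y. Han, G. Xie, Z. Zhang. Lower complexity bounds of finite-sum optimization problems: the results and construction. J. Mach. Learn. Res. 25 (2024).
10. I. Karmarkar, L. O'Carroll, A. Sidford. Solving matrix games with near-optimal matvec complexity. Preprint, 2026.
11. A. Nemirovski. Prox-method with rate of convergence O(1/t) for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM J. Optim. 15 (2004).
12. A. Pichugin, M. Pechin, A. Beznosikov, V. Novitskii, A. Gasnikov. Method with batching for stochastic finite-sum variational inequalities in non-Euclidean setting. arXiv:2408.06728.
13. Z.-B. Wang, Z.-C. Zhang. Single-loop variance reduction methods in Bregman setups for finite-sum structured variational inequalities. arXiv:2511.16007.
14. B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS 2016.
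15. B. Zhao, B. Lyu, M. Kolar. L-SVRG and L-Katyusha with adaptive sampling. arXiv:2201.13387.
16. Q. Zhou. Optimal oracle complexity for finite-sum monotone inclusions. arXiv:2610.05038.
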